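# Reconstruction on the Autobahn: How Large Must the Subgraphs Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An Autobahn network can rebuild an $n$-node graph after one exchange of edge features between its subgraphs on $n-1$ nodes. We ask how much smaller the subgraphs can be. If every neuron must be able to rebuild the graph after one round of entrywise aggregation, we prove that they need $(1-o(1))n$ nodes, even with activations of any tensor order $o(n)$. The same bound is necessary for distinguishing all graphs when subgraph counts are only used as inputs to a network of order $o(n)$. It also holds at any depth when neurons exchange only node and edge features, with weights independent of their overlap. In the other direction, we construct an Autobahn that distinguishes all $n$-node graphs using subgraphs on $\lfloor n/2\rfloor$ nodes in its last layer and on at most six nodes elsewhere. Its depth and width grow with $n$, but it transfers tensors of order at most five. Together the results separate Autobahn from Graph Substructure Networks without any assumption about the reconstruction conjecture.

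## 1 Introduction

Message-passing networks assign the same output to many non-isomorphic graphs [1], and a common remedy is to give them access to subgraphs. Graph Substructure Networks (GSN) count subgraphs and supply the counts as input features [2]. Autobahn, introduced by Thiede, Zhou and Kondor [3], places a neuron on each subgraph and lets overlapping neurons communicate. Call a network *complete* if it distinguishes all non-isomorphic graphs on $n$ nodes. For either design, one would like to know how large the subgraphs of a complete network must be.

Both papers consider subgraphs on $n-1$ nodes. GSN is then complete if the reconstruction conjecture [4] is true. Autobahn needs no conjecture: after one round of communication, any neuron can see which of its nodes are adjacent to the missing node [3, Supplement 6.2]. This leaves open whether the procedure extends to much smaller subgraphs. It also does not separate the two designs, since GSN may be complete as well.

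Earlier work does not settle these questions. Nýdl proved that for every $\alpha<1$ there are arbitrarily large non-isomorphic graphs with the same multiset of subgraphs on $\lfloor\alpha n\rfloor$ nodes [5, 6]. This limits networks that pool isolated subgraphs [7]. GSN and Autobahn know more, because they record which nodes each subgraph contains and pass that information on. The graphs of Cai, Fürer and Immerman [8] do withstand such communication, but the resulting lower bound on subgraph size is about $0.0105n$ [9]. For unrestricted networks it cannot approach $n$, since the Weisfeiler–Leman dimension of every graph is at most $0.15n+o(n)$ [9]; see also [10]. Using that upper bound, however, means exchanging tensors of order linear in $n$.

We show that the answer depends on how the large subgraphs are used. Theorem 1 gives one pair of graphs that defeats three designs, defined in Section 2.2, with subgraphs on up to
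$$n-\frac{70\,n}{\log_2(n/r)}$$
nodes. Here $r$ bounds the tensor order and $n/r$ exceeds an absolute constant. The designs are order-$r$ networks fed with subgraph counts, the one-round procedure of [3] with order-$r$ activations, and networks that only copy node and edge features between subgraphs. Theorem 2 shows that $\lfloor n/2\rfloor$ nodes suffice if the large neurons come last and receive order-five tensors computed by small ones.

## 2 Neural Networks on Subgraphs

Input graphs are simple, undirected and unlabelled, with node set $V$ and adjacency matrix $A$. Networks may depend on $n=|V|$, and we do not restrict their width.

An Autobahn layer has a collection of template graphs and one neuron for each copy of a template in the input. The copy is the neuron's *local graph*. An activation of order $r$ is a tensor with $r$ indices ranging over the nodes of the local graph, and with any number of channels.

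A neuron receives the activations of overlapping neurons in the previous layer. *Narrowing* restricts each one to the shared nodes and forms further tensors by averaging indices over the unshared nodes. *Promotion* pads the results with zeros. The neuron aggregates these messages symmetrically, then applies nonlinearities and convolutions over its template's automorphism group. An invariant readout pools the last layer. For our lower bounds, a neuron may compute any equivariant function of its input and of the subgraph induced on its nodes.

### 2.1 Decks

The *deck* $D_k(G)$ is the multiset of isomorphism types of induced subgraphs of $G$ on at most $k$ nodes. If $G$ carries labels, its subgraphs retain them. For a tuple $u$ of nodes, $(G,u)$ denotes $G$ with the mark $i$ placed on $u_i$. Thus $D_k(G,u)$ contains every count of patterns on at most $k$ nodes in which entries of $u$ occupy prescribed positions. We always take $k,r\ge2$.

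### 2.2 Three ways to use large subgraphs

The first design uses large subgraphs only to initialize features. Let $\mathrm{eq}(u,w)$ record which entries of the tuples $u$ and $w$ coincide.

**Definition 1.** For $u\in V^r$, put $c_0(u)=D_k(G,u)$ and
$$c_{t+1}(u)=\big(c_t(u),\ \{\!\{(\mathrm{eq}(u,w),c_t(w)):w\in V^r\}\!\}\big).$$
A *count-first network* with parameters $(k,r)$ is any function of the multiset $\{\!\{c_t(u):u\in V^r\}\!\}$, for any $t$.

Message-passing layers and the order-$r$ layers of [11] combine features according to adjacency and equality of indices. The definition therefore covers GSN and its higher-order variants [12], with all patterns on at most $k$ nodes.

It also covers every Autobahn whose local graphs have at most $k$ nodes in the first layer and at most $r$ nodes afterwards. To see this, list a small neuron's nodes as a tuple $u$. Its messages from the first layer are determined by $D_k(G,u)$. A later message from a neuron listed as $w$ is determined by that neuron's activation and $\mathrm{eq}(u,w)$.

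The second design extends the reconstruction procedure of [3], which is the case $k=n-1$, $r=2$.

**Definition 2.** A *one-round protocol* with parameters $(k,r)$ has a neuron on every $k$-node induced subgraph. Each neuron computes equivariant tensors of order at most $r$ from its local graph. These are narrowed, promoted and aggregated entry by entry with any symmetric function. Messages may also depend on the size of the overlap. The protocol *reconstructs* if, for every input and every neuron, the local graph and the aggregated tensors determine the input up to isomorphism.

The third design permits large subgraphs in every layer but routes all communication through nodes and edges.

**Definition 3.** A *node–edge network* with parameter $k$ colors the nodes and ordered edges of $G$, starting from a constant coloring. In each round, the new color of a node or ordered edge $x$ is $D_k(G,x)$, computed with the current colors as labels. After any number of rounds, the output is any function of $D_k$ of the colored graph.

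This covers Autobahns that copy node and edge features between local graphs and sum them. It is close to the template networks of [13]. Unlike the first two definitions, it excludes transfers whose weights depend on the overlap, such as averages over a varying number of unshared nodes.

## 3 Hiding a Parity from Large Subgraphs

Our two graphs differ in one parity bit. As in [8], the bit can be moved around a base graph, so marking a few nodes does not locate it. To hide it from large subgraphs as well, we carry it along each base edge as the sign of a permutation of $q$ long parallel paths. A pattern that misses two of the paths at some position is unaffected by exchanging them there. To detect the sign, it must use at least $q-1$ of the $q$ nodes at every position.

Without marked nodes this is Nýdl's phenomenon [5], for which we claim no novelty. Ivanov [14] also uses an invisible transposition, to construct graphs that share most of their one-node-deleted subgraphs. Graphs of size about $2^q$ with alternating symmetry go back to Liebeck [15]. Our contribution is to keep the decks equal when any $r$ nodes are marked, and through the communication allowed in Section 2.2.

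For $n/r$ sufficiently large, set
$$q=\Big\lfloor \tfrac12\log_2\frac nr\Big\rfloor,\qquad N=2rq,\qquad m=3rq,\qquad L=\Big\lfloor\frac{n}{m(q+11)}\Big\rfloor .$$
Let $B$ be a 2-connected cubic graph with $N$ vertices and $m$ edges, in which every set of $j\le N/2$ vertices has at least $j/6$ outgoing edges. Such graphs exist for all large even $N$: with probability tending to one, a random cubic graph has edge expansion at least $1/6$ [16] and is 3-connected [17].

We call the vertices and edges of $B$ *sites*. A *half-edge* is a pair $(a,e)$ in which $a$ is an end of the edge $e$. Each site is replaced by a set of nodes.

### 3.1 Cables and sign gadgets

The site of an edge $e=\{a,b\}$ contains a *cable* of $L$ *slices*. Each slice is a copy of $[q]=\{1,\dots,q\}$, and equal elements of consecutive slices are adjacent. The first slice faces $a$ and the last faces $b$.

At each end of the cable we attach a *sign gadget* with levels $1,\dots,q$. The nodes of level $j$ are the ordered $j$-tuples $t$ of distinct elements of $[q]$, taken up to even reorderings. We write them as $[t]$. The node $[t]$ is joined to the entries of $t$ in the end slice, and to $[t,i]$ for each $i$ not in $t$.

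A gadget has fewer than $2^{q+1}$ nodes. Its top level has two, which we name $0$ and $1$ according to the parity of $t$. A permutation of $[q]$ acts on the whole site, and it exchanges the top nodes exactly when it is odd.

### 3.2 Assembling the graphs

The site of a vertex $a$ consists of the four even-weight vectors $x$ over $\mathbb F_2$ indexed by the three edges at $a$. Let $\tau$ be a function from half-edges to $\mathbb F_2$. For each half-edge $(a,e)$, join $x$ to the top node $x_e+\tau(a,e)$ of the gadget of $e$ that faces $a$.

Each slice, gadget level and vertex site is a *class*. To make classes recognizable without labels, add one *marker* for each class, adjacent to all its nodes. Join the markers in a path and add a hub adjacent to every marker. Attach two leaves to the hub and one leaf to the first marker. Finally, pad with isolated nodes to reach $n$.

These extra nodes belong to no site, and each is regarded as a class of its own. Call the result $G_\tau$. All the graphs $G_\tau$ have the same node set. We write $G_h$ when $\tau$ is the indicator of a half-edge $h$.

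### 3.3 The lower bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $r\ge2$ and $n\ge Cr$, there are non-isomorphic graphs $G,H$ on the same $n$ nodes such that, whenever*
$$2\le k\le n-\frac{70\,n}{\log_2(n/r)},$$

*(a) no count-first network with parameters $(k,r)$ distinguishes $G$ from $H$;*

*(b) there is a $k$-node set whose neuron has the same local graph and the same aggregated tensors in $G$ and $H$, in every one-round protocol with parameters $(k,r)$;*

*(c) no node–edge network with parameter $k$ distinguishes $G$ from $H$.*

The graphs are $G=G_0$ and $H=G_h$ for a suitable $h$. The proof occupies Sections S1–S3 of the Supplement.

By part (b), the size $n-1$ in [3] can be lowered by at most $O(n/\log n)$ within that protocol, even if edge features are replaced by tensors of order $n^{0.99}$. Saving a constant fraction of the nodes requires order $\Omega(n)$.

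## 4 Reconstruction from Half of the Nodes

A subgraph on $n-1$ nodes determines the graph once it is annotated with the original degrees. We now look for an annotation of bounded order that can replace half of the graph.

### 4.1 Annotating a local graph

Let $\chi_0(v,w)$ record whether $v$ and $w$ are equal, adjacent or neither, and put
$$\chi_{t+1}(v,w)=\big(\chi_t(v,w),\ \{\!\{(\chi_t(v,z),\chi_t(z,w)):z\in V\}\!\}\big).$$
This is the classical Weisfeiler–Leman refinement [18]. The partition given by $\chi=\chi_{n^2}$ is stable. For a node $s$ and a color $c$, the *probe* $a_{s,c}\in\mathbb R^V$ is the indicator of $\{v:\chi(v,s)=c\}$. Here $c$ ranges over all colors occurring in $n$-node graphs.

**Definition 4.** The *annotation* of $S\subseteq V$ consists of the numbers
$$\sum_{v\in V}a_1(v)\cdots a_5(v)\qquad\text{and}\qquad\sum_{v,w\in V}A_{vw}\,a_1(v)a_2(v)\,a_3(w)a_4(w),$$
where $a_i=a_{s_i,c_i}$ and $s_i\in S$.

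These are tensors of orders five and four on $S$, with one channel for each choice of colors.

**Theorem 2.** *Every graph on $n\ge2$ nodes has a set of $\lfloor n/2\rfloor$ nodes whose annotation determines it up to isomorphism among $n$-node graphs. Consequently there is a complete Autobahn with $O(n^2)$ layers, and width depending on $n$, in which*

1. *local graphs have $\lfloor n/2\rfloor$ nodes in the last layer and at most six nodes in every other layer;*
2. *every activation transferred between neurons has order at most five.*

The proof is in Sections S4 and S5. We choose $S$ greedily, so that each added node increases the dimension spanned by the probes by at least two. The main step shows that when this process stops, products of two probes can isolate every node, apart from interchangeable twins. Moments of degree five then recover the nodes outside $S$.

Our use of entrywise products of projections follows a standard technique for association schemes [19]. The recovery step is in the spirit of flat extension in the truncated moment problem [20].

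### 4.2 Comparison with GSN

For large $n$ and any $r=o(n)$, the two theorems separate computing on subgraphs from counting them. With subgraphs on at most $\lfloor n/2\rfloor$ nodes, Autobahn is complete, while no GSN of order $r$ is. Table 1 collects the bounds.

| Design | Transferred features | Subgraph size | Source |
|---|---|---|---|
| One-round protocol | order 2 | $n-1$ suffices | [3] |
| One-round protocol | order $o(n)$ | $(1-o(1))n$ needed | Theorem 1(b) |
| Count-first | order $o(n)$ | $(1-o(1))n$ needed | Theorem 1(a) |
| Node–edge | nodes and edges | $n-O(n/\log n)$ needed | Theorem 1(c) |
| Large subgraphs last | order 5 | $\lfloor n/2\rfloor$ suffices | Theorem 2 |
| Unrestricted Autobahn | any order | between $0.0105n-o(n)$ and $0.15n+o(n)$ | [3, 9] |

*Table 1: Subgraph sizes for reconstructing or distinguishing all graphs on $n$ nodes.*

## 5 Conclusion

The subgraph size in Autobahn's one-round reconstruction is optimal up to a factor $1-o(1)$, and remains so at every sublinear tensor order. Count-first and node–edge networks face the same limit. Letting small neurons annotate the graph before the large neurons act reduces the size to $\lfloor n/2\rfloor$ at order five, which is optimal up to a constant factor.

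We have not shown that the term $n/\log(n/r)$ is sharp, or that the constants $1/2$ and five are the best possible. In particular, we do not know whether transferring features on all pairs of nodes, including non-adjacent pairs, already saves a constant fraction.

### 5.1 Broader Impacts

These results concern worst-case expressivity and do not predict accuracy on molecular data. The network of Theorem 2 is not efficient. It has exponentially many neurons and channels, and the order bound does not apply to computation inside its last-layer neurons.

---

# Supplement

## S1 Size and non-isomorphism

Choose $C$ so that $n\ge Cr$ guarantees $q\ge100$ and the existence of $B$. Since $n/r\ge4^q$ and $2^q\ge3q(q+11)$, we have $L\ge2^q$.

The sites contain at most $mLq+m2^{q+2}+4N$ nodes. There are $N+m(L+2q)$ markers, one hub and three leaves. The total is at most $mL(q+11)\le n$, so the padding is possible.

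Let $k$ be as in Theorem 1. Since $\log_2(n/r)<2q+2$,
$$n-k\ \ge\ \frac{35n}{q+1}\ \ge\ 35mL. \tag{1}$$
Also $n<m(L+1)(q+11)\le mL(q+12)$. Using $rq=m/3$, we obtain
$$k\ \le\ mL(q-23)\ <\ (m-55r)\,L\,(q-1). \tag{2}$$

**Lemma 1.** *If $G_\tau\cong G_{\tau'}$, then $\sum\tau=\sum\tau'$ in $\mathbb F_2$. In particular, $G_0\not\cong G_h$.*

*Proof.* Let $\theta$ be an isomorphism. The three attached leaves are the only nodes of degree one, so $\theta$ fixes the hub and the first marker. The markers are the non-leaf neighbors of the hub and induce a path. Hence $\theta$ fixes every marker and preserves every class within a site.

On the cable of $e$, the map $\theta$ applies the same permutation $\sigma_e$ to every slice. We claim that it acts as $\sigma_e$ on both gadgets. This holds on level one, because $[i]$ has the single neighbor $i$ in the end slice. Suppose $\theta[t]=[\sigma_et]$. Then $\theta[t,i]$ is a neighbor of $[\sigma_et]$ on the next level, and its set of entries is determined by its neighbors in the end slice. It must be $[\sigma_et,\sigma_ei]$, which proves the claim.

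Let $s_e\in\mathbb F_2$ be the parity of $\sigma_e$. The zero vector at a vertex $a$ is sent to an even-weight vector $x$ satisfying
$$x_e+\tau'(a,e)=\tau(a,e)+s_e\qquad\text{for each edge }e\text{ at }a.$$
Sum over all half-edges. The terms $x_e$ cancel at each vertex, and each $s_e$ occurs twice. ∎

## S2 Equality of marked decks

### S2.1 Moves

A *move* is one of the following permutations of the nodes. It fixes everything outside one site.

- At an edge $e$, apply some $\sigma\in S_q$ to the cable and both gadgets. This carries $G_\tau$ onto $G_{\tau'}$, where the parity of $\sigma$ is added to $\tau$ at both half-edges of $e$.
- At a vertex $a$, add an even-weight vector $y$ to each of the four nodes. This carries $G_\tau$ onto $G_{\tau'}$, where $y_e$ is added to each $\tau(a,e)$.

The *sort* of a node, or of an ordered pair of nodes, is its orbit under the group generated by the moves. The sorts of nodes are exactly the classes. Let $\widehat G_\tau$ be $G_\tau$ with every node and ordered edge labelled by its sort. Moves are isomorphisms between these labelled graphs.

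Let $B^*$ be the graph whose vertices are the sites and whose edges are the half-edges.

**Lemma 2.** *Let $K$ be a connected set of sites in $B^*$. Suppose that $\tau$ and $\tau'$ differ at an even number of half-edges, each with an end in $K$. Then a product of moves at sites of $K$ carries $\widehat G_\tau$ onto $\widehat G_{\tau'}$.*

*Proof.* A move at a site can flip any two half-edges at that site. Pair up the differing half-edges and connect each pair by a path through $K$. Flipping consecutive half-edges along the way changes only the two members of the pair. ∎

### S2.2 Free half-edges

**Lemma 3.** *Let $u$ be a tuple of length $p\le2r$, and delete from $B^*$ the sites containing entries of $u$. Some remaining component $K(u)$ contains all but at most $36p$ vertices of $B$ and all but at most $55p$ edges of $B$. If $u$ is a subtuple of a tuple $u'$ of length at most $2r$, then $K(u')\subseteq K(u)$.*

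*Proof.* Remove from $B$ every edge that was deleted or has a deleted end. There are at most $3p$ such edges, and each leaves at most two of the resulting components. By expansion, the components with at most $N/2$ vertices contain at most $6\cdot2\cdot3p=36p$ vertices in total. Since $36p<N/2$, the other vertices form one component with more than $N/2$ vertices. Let $K(u)$ be the component of the remaining sites that contains them.

An edge outside $K(u)$ was deleted or has both ends outside $K(u)$. There are at most $p+\tfrac32\cdot36p=55p$ such edges.

Finally, $K(u')$ is connected and avoids the sites of $u$. It meets $K(u)$, since each contains more than half of the vertices. ∎

Call a half-edge *free for $u$* if it has an end in $K(u)$.

### S2.3 Exchanging unused paths

**Lemma 4.** *Let $u$ have length at most $r$. If $\tau$ and $\tau'$ differ only at half-edges free for $u$, then*
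$$D_k(\widehat G_\tau,u)=D_k(\widehat G_{\tau'},u).$$

*Proof.* If the number of differences is even, Lemma 2 gives an isomorphism fixing $u$. Assume it is odd.

Regard the labelled graphs as relational structures, with unary relations for marks and node sorts and binary relations for edge sorts. It suffices to show that every structure $F$ with at most $k$ elements has equally many homomorphisms into the two. Indeed, as in [21], Möbius inversion over quotients of $F$ then gives equal numbers of injective homomorphisms. Inclusion–exclusion over added relation tuples gives equal numbers of induced copies. Neither step increases the number of elements.

Fix $F$ and a map $\psi$ from its elements to classes. We count only the homomorphisms $\varphi$ with $\varphi(v)\in\psi(v)$ for all $v$. The cables in $K(u)$ have at least $(m-55r)L$ slices. By (2), one of these slices, say $\Sigma$, satisfies $|\psi^{-1}(\Sigma)|\le q-2$. Let it lie in the cable of $e=\{a,b\}$, and let $\tau''$ be $\tau$ flipped at $(b,e)$. Let $\Omega$ consist of the slices strictly beyond $\Sigma$ toward $b$, together with the gadget facing $b$.

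Given a homomorphism $\varphi$ into $(\widehat G_\tau,u)$, let $\sigma$ transpose the two smallest elements of $\Sigma$ that $\varphi$ misses. Define $\varphi^*$ by following $\varphi$ with $\sigma$ on $\Omega$ and with the identity elsewhere. This preserves node sorts. It also preserves marks, since $u$ has no entry in the site $e$. Consider an edge between two nodes in the image of $\varphi$.

- If neither end is in $\Omega$, the edge is unchanged. Its presence does not depend on $\tau(b,e)$, so it is an edge of $G_{\tau''}$.
- If one end is in $\Omega$, the other is in $\Omega$, in $\Sigma$, or outside the site $e$. Since $\sigma$ fixes the used nodes of $\Sigma$, both ends are mapped as by the full move $\sigma$ at $e$. The image therefore has the same sort, and it is an edge when $\tau$ is flipped at both $(a,e)$ and $(b,e)$. Its presence does not depend on the value at $(a,e)$, so it is an edge of $G_{\tau''}$.

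Thus $\varphi^*$ is a homomorphism into $(\widehat G_{\tau''},u)$ that follows $\psi$. It uses the same nodes of $\Sigma$ as $\varphi$, so the same rule applied to $\varphi^*$ returns $\varphi$. The counts for $\tau$ and $\tau''$ are therefore equal.

Now $\tau''$ and $\tau'$ differ at an even number of free half-edges. Lemma 2 gives an isomorphism between their graphs that fixes $u$ and preserves classes. The counts for $\tau''$ and $\tau'$ are thus equal too. Summing over $\psi$ finishes the proof. ∎

## S3 Proof of Theorem 1

Choose a subtree of $B$ with $36r+1$ vertices, and let $T$ be its set of sites. Let $h$ be a half-edge with both ends in $T$. Put $G=G_0$ and $H=G_h$. They are non-isomorphic by Lemma 1.

### S3.1 Count-first networks

We prove by induction on $t$ that
$$c_t^{G}(u)=c_t^{G_g}(u)\quad\text{for every }u\in V^r\text{ and every half-edge }g\text{ free for }u. \tag{3}$$
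For $t=0$ this is Lemma 4, with the sorts forgotten.

For the inductive step, fix $u$ and $g$. Partition the tuples $w\in V^r$ according to the sequence of classes of their entries. Within one part, $K(uw)$ does not depend on $w$. Choose a half-edge $g'$ free for $uw$. By Lemma 3 it is free for both $u$ and $w$.

Lemma 2, applied in $K(u)$, gives an isomorphism $\theta:G_{g'}\to G_g$ that fixes $u$ and preserves classes. Hence $\theta$ permutes the chosen part. For each $w$ in that part,
$$c_t^G(w)=c_t^{G_{g'}}(w)=c_t^{G_g}(\theta w),\qquad \mathrm{eq}(u,w)=\mathrm{eq}(u,\theta w).$$
The multisets defining $c_{t+1}(u)$ therefore agree, which proves (3).

Every half-edge is free for the empty tuple. The same argument with $u$ empty and $g=h$ shows that $G$ and $H$ have the same multiset of colors in every round. This proves (a).

### S3.2 One-round protocols

The sites of $T$ contain at most
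$$36r(qL+2^{q+2})+4(36r+1)\le13mL$$
nodes. By (1), at least $k$ nodes lie outside them. There are at least $mL$ singleton classes, and no class has more than $2L$ nodes. We can therefore find a union $X$ of classes outside $T$ with exactly $k$ nodes: add non-singleton classes while they fit, then fill up with singletons. The graphs $G$ and $H$ differ only inside $T$, so $G[X]=H[X]$.

Let $u$ be a tuple of at most $r$ nodes of $X$. The set $T$ is connected, avoids the sites of $u$, and contains more than $36r$ vertices of $B$. Hence $T\subseteq K(u)$, and $h$ is free for $u$. Lemma 4 gives
$$D_k(\widehat G,u)=D_k(\widehat H,u).$$

Consider the entry at $u$ of the message from a neuron $Y$ to the neuron $X$. By equivariance, it depends only on the isomorphism type of the graph induced on $Y$, labelled with the marks of $u$ and with membership in $X$. Membership in $X$ is determined by a node's sort. The equality of decks thus shows that these entries form the same multiset in $G$ and in $H$. Their aggregates agree for every $u$, which proves (b).

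### S3.3 Node–edge networks

Let $x$ and $x'$ be nodes, or ordered edges, of $G_\tau$ and $G_{\tau'}$ respectively. We claim that if they have the same sort, then
$$D_k(\widehat G_\tau,x)=D_k(\widehat G_{\tau'},x'). \tag{4}$$

After applying moves to the first graph, we may assume $x=x'$. Either $x$ meets at most one site, or it joins a vertex site $a$ to a top node of an incident edge site $e$. Since $B$ is 2-connected, the other sites are connected in both cases. So every half-edge is free for $x$, except $(a,e)$ in the second case. In that case $\tau(a,e)=\tau'(a,e)$, because $x$ is an edge of both graphs. Lemma 4 now gives (4).

By induction using (4), the colors in each round are given by one function of the sorts, the same for $G$ and $H$. Lemma 4 with the empty tuple then shows that the two colored graphs have equal decks. This proves (c). ∎

## S4 Products of probes

Let $\mathcal A$ be the real span of the indicator matrices $A_i$ of the color classes of $\chi$. It contains $I$, $A$ and the all-ones matrix $J$. It is closed under transposition, matrix multiplication and the entrywise product $\circ$ [18].

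Write $\delta_v$ and $\mathbf 1_P$ for the indicators of a node and a set. The probes at a set $S$ span
$$U=\operatorname{span}\{M\delta_s: M\in\mathcal A,\ s\in S\}.$$
We write $U\circ U$ for the span of the entrywise products of two vectors of $U$. Two nodes are *twins* if every other node is adjacent to both or to neither. Exchanging twins is an automorphism.

**Lemma 5.** *For every graph on $n\ge2$ nodes, there are a set $S$ of $\lfloor n/2\rfloor$ nodes and a partition of $V$ into sets of pairwise twins such that*

- *$\delta_v\in U\circ U$ for every singleton part $\{v\}$;*
- *$\mathbf 1_P\in U$ for every larger part $P$.*

*Proof.* Enlarging $S$ preserves the conclusion, so it suffices to achieve $|S|\le n/2$.

*Choosing $S$.* Start with any one node $s$. Then $U$ contains $\delta_s$ and $\mathbf 1=J\delta_s$, so $\dim U\ge2$ and $U\subseteq U\circ U$. As long as some node increases $\dim U$ by at least two, add it to $S$. At the end, $2|S|\le\dim U\le n$.

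The space $U$ is invariant under $\mathcal A$, which is closed under transposition. Hence the orthogonal projection $\Pi$ onto $U^\perp$ commutes with $\mathcal A$. Put $p_v=\Pi\delta_v$. These vectors span $U^\perp$. Adding $v$ to $S$ would increase $\dim U$ by $\dim\mathcal Ap_v$, so this dimension is at most one.

If $p_v=0$, then $\delta_v\in U$, and we make $\{v\}$ a part. Otherwise there is a linear functional $\lambda_v$ such that $Mp_v=\lambda_v(M)p_v$ for all $M\in\mathcal A$. Fix a functional $\lambda$ that occurs, and put
$$W=\{v:p_v\ne0,\ \lambda_v=\lambda\},\qquad E=\{x\in\mathbb R^V:Mx=\lambda(M)x\ \text{ for all }M\in\mathcal A\}.$$
It remains to partition each such set $W$.

*Restricting to $W$.* From $\langle Mp_v,p_v\rangle=\langle p_v,M^{\mathsf T}p_v\rangle$ we get $\lambda_v(M^{\mathsf T})=\lambda_v(M)$. For nonzero $p_v,p_w$ it follows that
$$\lambda_v(M)\langle p_v,p_w\rangle=\langle Mp_v,p_w\rangle=\lambda_w(M)\langle p_v,p_w\rangle .$$
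So $p_v(w)=\langle p_v,p_w\rangle=0$ whenever exactly one of $v,w$ lies in $W$. We deduce that
$$\mathbf 1_W\circ x\in U\qquad\text{for every }x\in E^\perp. \tag{5}$$
Indeed, if $v\notin W$, then $p_v$ vanishes on $W$. If $v\in W$, then $p_v$ is supported on $W$ and lies in $E$, so $\langle\mathbf 1_W\circ x,p_v\rangle=\langle x,p_v\rangle=0$. Thus $\mathbf 1_W\circ x$ is orthogonal to every $p_v$.

*Squaring a projection.* Since $\mathbf 1\in U$, we have $Jp_v=0$ and hence $\lambda(J)=0$. Therefore $\mathbf 1\in E^\perp$.

The space $E$ is the kernel of the symmetric matrix
$$\sum_i\big(A_i-\lambda(A_i)I\big)^{\mathsf T}\big(A_i-\lambda(A_i)I\big)\in\mathcal A .$$
The orthogonal projection $R$ onto $E^\perp$ is a polynomial in this matrix. So $R$ and $R\circ R$ belong to $\mathcal A$. For an orthonormal basis $(x_i)$ of $E^\perp$,
$$R\circ R=\sum_{i,j}(x_i\circ x_j)(x_i\circ x_j)^{\mathsf T}.$$
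The kernel of $R\circ R$ is therefore $(E^\perp\circ E^\perp)^\perp$. This is contained in $E$, because $\mathbf 1\in E^\perp$. But $R\circ R$ acts on $E$ as the scalar $\lambda(R\circ R)$. Its kernel is consequently either zero or all of $E$.

If the kernel is zero, then $E^\perp\circ E^\perp=\mathbb R^V$. For $v\in W$, write $\delta_v$ as a sum of products of two vectors of $E^\perp$, and multiply each factor by $\mathbf 1_W$. By (5), $\delta_v\in U\circ U$. We split $W$ into singletons.

If the kernel is $E$, then $E^\perp$ contains $\mathbf 1$ and is closed under entrywise products. It is therefore the space of functions constant on the cells of some partition of $V$. For distinct $v,w$ in one cell, $\delta_v-\delta_w$ lies in $E$ and is an eigenvector of $A$. Evaluating at any other node $z$ gives $A_{zv}=A_{zw}$, so $v$ and $w$ are twins. We split $W$ into its nonempty intersections with the cells. Their indicators lie in $U$ by (5). ∎

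## S5 Proof of Theorem 2

### S5.1 Recovering the graph

**Lemma 6.** *Let $S\subseteq V(G)$ be as in Lemma 5, and let $H$ be another $n$-node graph. If an injection $f:S\to V(H)$ carries the annotation of $S$ to the annotation of $f(S)$, then $G\cong H$.*

*Proof.* Give each node $v$ of $G$ the vector $\xi(v)=(a_{s,c}(v))_{s\in S,\,c}$. Give each node $y$ of $H$ the corresponding vector $\xi'(y)$ of probes at the nodes $f(s)$. For a polynomial $p$ in these coordinates, write $p^G=p(\xi(\cdot))$ and $p^H=p(\xi'(\cdot))$.

The probes at one node sum to $\mathbf 1$, so equality of the annotations also gives equality of all lower moments. Hence
$$\sum_v p^G(v)=\sum_y p^H(y)\qquad\text{if }\deg p\le5, \tag{6}$$
$$\langle p^G,A_G\,\tilde p^G\rangle=\langle p^H,A_H\,\tilde p^H\rangle\qquad\text{if }\deg p,\deg\tilde p\le2. \tag{7}$$
Take the partition from Lemma 5. For each larger part $P$, choose a linear polynomial $\ell_P$ with $\ell_P^G=\mathbf 1_P$. For each singleton part $\{v\}$, choose a quadratic polynomial $g_v$ with $g_v^G=\delta_v$.

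Applying (6) to $(\ell_P^2-\ell_P)^2$ shows that $\ell_P^H$ is the indicator of a set $P'$. Applying it to $\ell_P$ and to $\ell_P\ell_Q$ shows that $|P'|=|P|$ and that these sets are disjoint. Let $V_1'$ be the set of remaining nodes of $H$. Its size equals the number of singleton parts of $G$.

Applying (6) to $\ell_Pg_v^2$ shows that $g_v^H$ vanishes on every $P'$. Applying it to $g_vg_w$ shows that the vectors $g_v^H$ are orthonormal. They therefore form an orthonormal basis of $\mathbb R^{V_1'}$.

Let $a$ be any coordinate. The polynomial $a\,g_vg_w$ has degree at most five, so
$$\langle a^H\circ g_v^H,\ g_w^H\rangle=\begin{cases}a^G(v)&\text{if }w=v,\\0&\text{otherwise.}\end{cases}$$
Since $a^H\circ g_v^H$ is supported on $V_1'$, this gives $a^H\circ g_v^H=a^G(v)\,g_v^H$. Every $y$ in the support of $g_v^H$ thus satisfies $\xi'(y)=\xi(v)$, and so $g_v^H(y)=g_v^G(v)=1$. As $g_v^H$ has norm one, it is the indicator of a single node.

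We have matched the parts of $G$ with the parts of a partition of $V(H)$. Corresponding parts have equal sizes, and their indicators are given by the same polynomial of degree at most two. By (7), $P\times Q$ and $P'\times Q'$ contain equally many adjacent pairs, for any parts $P,Q$, including $P=Q$.

In $G$ the parts consist of twins, so either all or none of the pairs of distinct nodes in $P\times Q$ are adjacent. The equal counts force the same alternative in $H$. Any bijection that sends each part to its counterpart is an isomorphism. ∎

Lemmas 5 and 6 prove the first assertion of Theorem 2.

### S5.2 Building the network

For fixed $n$, each neuron sees only finitely many inputs. An entrywise ReLU network can recode their entries as one-hot vectors. Convolution with the code of a fixed tensor then counts, for each automorphism of the template, the entries on which the transformed input agrees with that tensor. A bias and a ReLU detect complete agreement. Equivariant linear combinations of these detectors realize any equivariant function on the finite set of inputs.

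We aggregate by summation and give weight zero to the averaged tensors produced by narrowing. The entry that a neuron receives at a tuple is then the sum of the corresponding entries of all senders containing that tuple.

The first $n^2$ layers use edgeless templates on at most three nodes. Suppose the neuron on $Y$ knows $\chi_t$ on $Y^2$. For each triple with $\{v,z,w\}=Y$, it adds the one-hot code of $(\chi_t(v,z),\chi_t(z,w))$ to its output at $(v,w)$. A receiving neuron obtains the multiset in the definition of $\chi_{t+1}(v,w)$. The term $z=v$ is recognizable by its diagonal color and supplies $\chi_t(v,w)$. So the receiver knows $\chi_{t+1}$ on its own pairs.

The next layer uses edgeless templates on at most six nodes. Each summand in Definition 4 involves at most six nodes and is determined by $\chi$ on their pairs. The neuron on exactly that set of nodes outputs the summand at $(s_1,\dots,s_5)$ or $(s_1,\dots,s_4)$. After summation, every neuron in the following layer receives the annotation of its node set.

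The last layer has a neuron on every induced subgraph with $\lfloor n/2\rfloor$ nodes. For each isomorphism class of $n$-node graphs, fix a representative and a set $S$ from Lemma 5. Use one channel to test whether the neuron's annotated local graph is isomorphic to the annotated graph on $S$, and sum this channel over the neurons. The sum is positive on inputs in that class. By Lemma 6 it is zero on all other inputs. The network is therefore complete. ∎
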